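# The Value of a Bit in Linear Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a binary Gaussian mixture with mean $\mu$, distillation into an overparametrized linear student improves the risk exponent by a factor of at most about $1+1/\|\mu\|^2$, even when the teacher reveals its logit exactly. We ask what this factor becomes when there are $K$ classes and the teacher may send only $B$ nats per example. For many classes with squared mean norm $m$, we show that the best teacher divides the required number of samples by
$$1+\frac Km\big(1-e^{-2B/K}\big).$$
When $B=o(K)$, the names of the teacher's top $k$ classes suffice. A linear student trained on them by gradient descent is then as sample-efficient as any learner under any code of the same length. The usual top-$k$ truncation, in contrast, erases the hard label from the student's limit. For fixed $k$ it needs $k$ times more samples than training without a teacher, and it breaks even only at $B\approx m/2$.

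## 1. Introduction

Knowledge distillation (KD) is often credited to *dark knowledge*, the probabilities that a teacher gives to wrong classes [7]. With many classes these are costly to store, and it is common to keep only the $k$ largest [2].

A recent analysis of *linear knowledge distillation* (LKD) [1] measures a teacher by an improvement factor $\mathsf{Imp}$ over hard-label training. For two classes it finds $\mathsf{Imp}\lesssim 1+1/\|\mu\|^2$. This suggests a question: *how much improvement does one bit of teacher output buy?* The related literature (1) gives the student the complete soft label [1, 10, 13, 14], (2) studies the effect of sparse labels on the objective or its optimization [2, 8, 16, 22], or (3) analyzes multiclass generalization without a teacher [9, 17, 19, 20]. Appendix A discusses these works further.

**Contribution.** We prove a non-asymptotic accuracy bound for all teachers with a given budget. We then construct teachers for which gradient descent (GD) attains the resulting sample threshold, including its constant. We also find the sharp threshold of top-$k$ truncation. This requires analyzing a multiclass max-margin problem without assuming that it equals a least-squares fit.

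## 2. Problem setup

**Assumption 1 (Gaussian mixture)** *The columns $\mu_1,\dots,\mu_K$ of $M\in\mathbb R^{d\times K}$ are i.i.d. $\mathcal N(0,\frac md I_d)$. Given $M$, training and test examples are i.i.d., with $y$ uniform on $[K]$ and $x=\mu_y+z$, where $z\sim\mathcal N(0,I_d)$ is independent of $y$. The sample size satisfies $n+K\le d$.*

The data matrix $X\in\mathbb R^{n\times d}$ has rank $n$ almost surely. A student $W=[w_1,\dots,w_K]$ predicts $\arg\max_c w_c^\top x$, and $\mathcal R(W)$ is its zero-one risk. Given soft labels $p_i$ and a distillation weight $\lambda$, it minimizes
$$\widehat{\mathcal L}(W)=-\frac1n\sum_{i=1}^n\big\langle q_i,\log\operatorname{softmax}(W^\top x_i)\big\rangle,\qquad q_i:=(1-\lambda)e_{y_i}+\lambda p_i .$$
GD starts at zero and uses a sufficiently small constant stepsize. The *LKD student* is its limiting direction.

**Definition 2 (Budget)** *Each index $i$ is assigned a list of at most $e^B$ probability vectors, independently of the means and the data. A teacher has budget $B$ if it selects $p_i$ from the $i$-th list. It may inspect $M$ and the whole labeled sample. The value $B=\infty$ means no restriction.*

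Our threshold results use the following regime.

**Assumption 3 (Many classes)** *First $d\to\infty$ with $n=\lfloor\alpha d\rfloor$. Then $K\to\infty$ with $\log K\ll m\le K$. The parameters $\alpha,B,k,\lambda$ may depend on $K$.*

A method has *threshold* $\alpha^\star$ if, at $\alpha=\kappa\alpha^\star$, its expected risk tends to $0$ for every fixed $\kappa>1$ and to $1$ for every fixed $\kappa\in(0,1)$. Both the upper and the lower limit in $d$ must have this behavior. Put
$$\alpha_0:=\frac{2K\log K}{m^2},\qquad \mathsf{Imp}^\star(B):=1+\frac Km\big(1-e^{-2B/K}\big).$$

**Notation.** The centering matrix is $P:=I_K-\mathbf 1\mathbf 1^\top/K$, and $\mathbf 1_T$ is the indicator vector of $T\subset[K]$. We write $s:=\sqrt m\,e_y+g$, with $g\sim\mathcal N(0,I_K)$ independent of $y$. This is the limit in law of the rescaled Bayes logits $M^\top x/\sqrt m$. Logarithms are natural, and $\sim$ between sequences means that their ratio tends to one.

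## 3. Main results

We identify the student, bound what any teacher can do for it, and then compare four teachers. Proofs are in Appendix B.

### 3.1. Implicit bias

For $T\subset[K]$, let $\mathcal C(T)$ be the set of vectors that equal some common value $t$ on $T$ and are at most $t-1$ outside $T$.

**Lemma 4** *(a) If all $q_i$ have positive entries, GD converges to $X^\dagger A$, where $A$ has rows $a_i=P\log q_i$.*

*(b) (Thrampoulidis [16].) If each $q_i$ has support $T_i\ne[K]$, GD converges in direction to*
$$\arg\min_W\|W\|_F\quad\text{s.t.}\quad W^\top x_i\in\mathcal C(T_i)\ \text{ for all } i. \tag{1}$$

**Remark.** Part (a) is the multiclass form of [1, Lemma 3]. Problem (1) depends on the labels only through the supports. It does not know which member of $T_i$ is the hard label, however small $\lambda>0$ is.

### 3.2. Risk bounds

Suppose that $p_i$ is a fixed function of $M^\top x_i/\sqrt m$, $y_i$ and an i.i.d. seed, and that it has positive entries. Let $a=P\log q$ be the resulting target when the first argument is $s$. We call the teacher *symmetric* if:

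- $a$ is almost surely continuous at $s$ and has at most linear growth in $s$, uniformly in the seed;
- the law of $(s,a)$ is invariant under permutations of the classes.

As in [1], we compare squared cosines, here taken in $L^2$:
$$\mathsf{Imp}:=\frac{\cos^2(a,Ps)}{\cos^2(Pe_y,Ps)}=\frac K{K-1}\cdot\frac{(\mathbb E\langle a,s\rangle)^2}{m\,\mathbb E\|a\|^2}. \tag{2}$$

**Lemma 5** *Fix $K$, $m$, $\alpha\in(0,1)$ and a symmetric teacher with $\mathbb E\langle a,s\rangle>0$. As $d\to\infty$, the risk of the LKD student converges in probability to $\Pr[\theta+g_1<\max_{c>1}g_c]$, where $\theta>0$ and*
$$\theta^2=\frac{m\,u\varrho}{(1+u)(1+u-u\varrho)},\qquad u=\frac{\alpha}{1-\alpha}\Big(1+\frac mK\Big),\qquad \varrho=\frac{m\,\mathsf{Imp}}{m+K}.$$
*Under Assumption 3, the threshold is therefore $\alpha_0/\mathsf{Imp}$ whenever this ratio tends to zero.*

Thus $\mathsf{Imp}$ measures a saving in samples. The next theorem limits this saving for all teachers, symmetric or not.

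**Theorem 6** *Under Assumption 1, let the teacher have budget $B$. Every linear student with weights in the span of the training inputs, in particular every GD iterate, satisfies*
$$1-\mathbb E\mathcal R\le\frac{n}{d\,\alpha_0}\,\mathsf{Imp}^\star(B)+\frac{\log2}{\log K}.$$
*For an arbitrary classifier built from the sample and the teacher's messages, the same bound holds with $1+2B/m$ in place of $\mathsf{Imp}^\star(B)$.*

### 3.3. Truncation vs. smoothing: Which teachers use their bits well?

We work under Assumptions 1 and 3. For $1\le k=o(K)$, let $T_i$ consist of $y_i$ and the $k-1$ other classes with the largest Bayes probabilities. In the limit $d\to\infty$, this is the Bayes teacher's top-$k$ set except with probability at most $Ke^{-m/4}$. Naming such a set costs
$$B_k:=\log\binom Kk\sim k\log(K/k)$$
nats.

**Example 1: Bayes teacher.** Take $p=\operatorname{softmax}(M^\top x)$ and $\lambda=1$. Then $a\propto Ps$, so (2) gives $\mathsf{Imp}=1+K/m=\mathsf{Imp}^\star(\infty)$ for every $K$. For $K=2$, the centered means are $\pm\mu$ with $\|\mu\|^2=m/2$, and we recover the factor $1+1/\|\mu\|^2$ of [1].

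**Example 2: Truncated teacher.** The teacher keeps its probabilities on $T_i$, renormalizes them, and reports zero elsewhere.

**Theorem 7** *Let $\lambda\in(0,1]$, and let each $p_i$ be any probability vector with support $T_i$. Define*
$$\mathsf{Imp}_k:=\Big(\frac1{\sqrt k}+\sqrt{\frac{2B_k}{m}}\Big)^2 .$$
*If $\alpha_0/\mathsf{Imp}_k=o(1/\log K)$, then the LKD student has threshold $\alpha_0/\mathsf{Imp}_k$.*

Since $\mathsf{Imp}_k\ge4/\sqrt m$ for large $K$, the hypothesis holds for every $k=o(K)$ once $m\ge K^{2/3}\log^2K$. The case $k=1$ is hard-label training, whose threshold is $\alpha_0$.

**Example 3: Smoothed teacher.** For $\lambda\in(0,1)$ and a vector $b_i$, set
$$p_i=\operatorname{softmax}\big(\gamma\, b_i/\sqrt m\big),\qquad \gamma:=\log\big(1+K(1-\lambda)/\lambda\big). \tag{3}$$
The smoothed teacher uses $b_i=\sqrt{2\log(K/k)}\;\mathbf 1_{T_i}$. It reveals only the set $T_i$, so its budget is $B=B_k$.

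**Example 4: Label-blind teacher.** Given $B<\infty$, draw in advance $\lfloor e^B\rfloor$ independent uniform unit vectors in $\mathbb R^K$ for each $i$. The teacher picks the one best aligned with $M^\top x_i/\sqrt m-\sqrt m\,e_{y_i}$. It multiplies this vector by $\sqrt F$ to get $b_i$ and applies (3), where
$$F:=K\big(1-e^{-2B'/K}\big),\qquad B':=\max\{B-2\log K,\,0\}.$$
As $d\to\infty$, its output depends only on $g$ and the list. It is then independent of the label, so this teacher classifies at chance level.

**Theorem 8** *Let $\lambda\in(0,1)$, and suppose that $\alpha_0/\mathsf{Imp}^\star(B)\to0$. In both Example 3 and Example 4, the LKD student has threshold $\alpha_0/\mathsf{Imp}^\star(B)$. In Example 3, $\mathsf{Imp}^\star(B)\sim1+2B/m$.*

**Implication.** By Theorems 6 and 8, $\mathsf{Imp}^\star(B)$ is the optimal saving for LKD. Each nat is initially worth $2/m$ of a labeled example, and the return saturates when $B$ reaches the order of $K$. For $B=o(K)$, smoothed top-$k$ labels are optimal among all learners and codes. Even spending the same $nB$ nats on a compressed copy of the teacher's weights cannot lower the threshold.

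Truncation uses the same sets with a different outcome.

| Number of retained classes | Saving, truncated | Saving, smoothed |
|---|---|---|
| fixed $k$ | $1/k$ | $1$ |
| $k\asymp\sqrt{m/\log K}$ | $\Theta\big(\sqrt{\log K/m}\big)$ | $1$ |
| $2B_k/m\to b\in(0,\infty)$ | $b$ | $1+b$ |

In the last row, truncation loses exactly the contribution of the hard label. For $k\ge2$, a truncated Bayes teacher is worse than no teacher until the retained indices carry about $m/2$ nats.

## 4. Conclusion

We determined how the benefit of LKD depends on the number of classes and on the length of the teacher's message. The benefit can grow polynomially in $K$, although the classes have no similarity structure. Whether a sparse teacher delivers it depends on what is assigned to the discarded classes.

**Limitation.** The thresholds concern isotropic noise, an iterated limit, and small $n/d$. Theorem 7 describes infinite training time. At finite times a bounded component of the weights still carries the label, so early stopping may reduce the harm. Example 4 uses exponentially long lists and is an existence result.

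## Appendix A. Related Work

**Theory of distillation.** The closest work is [1], from which we take the LKD model and the cosine-ratio definition of $\mathsf{Imp}$. It extends [13] to mixed labels. Variance reduction by soft labels is studied in [10], and binary mixtures are treated by the replica method in [14]. These works do not restrict the length of the teacher's message.

Recent papers examine the bias of top-$k$ targets [2], what the retained logits determine [8], and their effect on the student's entropy [22]. The limit (1) is due to [16], which builds on [15]. Our contribution concerning (1) is its test error and the point where it overtakes hard labels.

**Multiclass Gaussian models.** Exact asymptotics for hard labels and fixed $K$ appear in [9, 17]. Lemma 5 is a routine calculation of this kind, which we use as a tool. A growing number of classes is treated in [20] under a different data model. The multiclass SVM equals an interpolator when $d/n$ exceeds a power of $K$ [19]. Theorem 7 needs only $d/n\gg\log K$. Its proof replaces that equivalence by a leave-one-out estimate in the spirit of [21].

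**Source coding.** The function $1-e^{-2B/K}$ and random spherical codes come from Gaussian rate-distortion theory [5]. Indices of extreme coordinates are known to give efficient low-rate descriptions [3, 6, 11], and our use of the entropy power inequality follows [4, 12]. We add that cross-entropy training acts as an optimal decoder, without the student knowing anything about the code beyond the soft labels themselves.

## Appendix B. Deferred Proofs

### B.1. Proof of Lemma 4

The gradient is $\frac1n\sum_ix_i(\operatorname{softmax}(W^\top x_i)-q_i)^\top$. All iterates therefore lie in the subspace $\{X^\top\Lambda:\Lambda\mathbf 1=0\}$.

In case (a), the minimizers are the matrices with $XWP=A$. Exactly one of them, $X^\dagger A$, lies in this subspace. GD with a small stepsize converges to a minimizer of a smooth convex function whenever one exists, which proves (a).

For (b), the theorem of [16] gives directional convergence of small-stepsize GD to (1) under two conditions:

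- problem (1) is feasible;
- some $W$ satisfies $(w_c-w_{c'})^\top x_i=\log(q_{ic}/q_{ic'})$ for all $i$ and all $c,c'\in T_i$.

Both hold, because $\operatorname{rank}X=n$ allows $XW$ to be any matrix. ∎

### B.2. Proof of Lemma 5

**Separating signal and noise.** Complete the columns of $M(M^\top M)^{-1/2}$ to an orthonormal basis. In this basis $X=[S,H]$, where $H\in\mathbb R^{n\times(d-K)}$ is standard Gaussian and independent of $(S,A)$. Given $M$, the rows of $[S,A]$ are i.i.d. Since $M^\top M\to mI_K$, their law converges with all moments to that of $(s,a)$.

Let $V$ consist of the first $K$ rows of $W=X^\dagger A$, and put $\Gamma=(HH^\top)^{-1}$. Minimizing the norm subject to interpolation gives
$$V=(I+S^\top\Gamma S)^{-1}S^\top\Gamma A,\qquad W^\top W=V^\top V+(A-SV)^\top\Gamma(A-SV).$$

**Passing to the limit.** For fixed $f\ne0$, the ratio $\|f\|^2/f^\top\Gamma f$ has law $\chi^2_{d-K-n+1}$. By polarization and the law of large numbers, $[S,A]^\top\Gamma[S,A]$ converges to $\tau:=\alpha/(1-\alpha)$ times the second-moment matrix of $(s,a)$. Symmetry and $a\perp\mathbf 1$ give
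$$\mathbb Ess^\top=\Big(1+\frac mK\Big)I,\qquad \mathbb Esa^\top=\beta P,\qquad \mathbb Eaa^\top=\nu P,\qquad \frac{\beta^2}{\nu}=\frac{m\,\mathsf{Imp}}K \tag{4}$$
for some $\beta,\nu>0$. The last identity follows by taking traces and using (2).

Hence $V\to vP$ and $W^\top W\to\sigma^2P$, where $v=\tau\beta/(1+u)$ and $\sigma^2=\tau(\nu-v\beta)$. The test scores converge in law to $P(v\sqrt m\,e_y+\sigma g)$, so $\theta^2=mv^2/\sigma^2$. Substituting $v\beta=\nu\varrho u/(1+u)$ gives the stated formula.

If $\alpha\to0$ and $m\le K$, then $u\to0$ and
$$\theta^2\sim\frac{\alpha m^2\,\mathsf{Imp}}K=\frac{\alpha\,\mathsf{Imp}}{\alpha_0}\cdot2\log K. \tag{5}$$
The threshold follows because $\max_{c>1}g_c/\sqrt{2\log K}\to1$ in probability. ∎

### B.3. Proof of Theorem 6

We bound separately the information supplied by the sample and by the teacher.

Let $D$ collect the labeled sample, the lists and any randomness of the student. Let $J$ be the teacher's selections, which take at most $e^{nB}$ values. Suppose that the prediction at a test point $x$ depends only on $(D,J,Qx)$, where $Q$ is an orthogonal projection of rank $r$ determined by $D$. The two claims correspond to $r=n$ and $r=d$.

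The test label $y$ is independent of $(D,J)$. Fano's inequality and the chain rule give
$$(1-\mathbb E\mathcal R)\log K-\log2\le I(y;Qx\mid D,J)\le I(y;x\mid D)+I(J;Qx\mid D,y). \tag{6}$$

**The sample.** Put $\varsigma=m/d$, and let $n_c$ count the training examples of class $c$. Given $D$, the means are independent Gaussians with covariances $\varsigma_cI_d$, where $\varsigma_c=\varsigma/(1+n_c\varsigma)$. After averaging over $M$, the test input is independent of its label. Therefore
$$I(y;x\mid D)\le I(D;x\mid y)=\frac1K\sum_c\frac d2\,\mathbb E\log\frac{1+\varsigma}{1+\varsigma_c}\le\frac{d\varsigma^2n}{2K}=\frac{nm^2}{2Kd}. \tag{7}$$

**The teacher.** Condition on a value of $D$, and put $I_c=I(J;Q\mu_c)$. Independence of the means implies $\sum_cI_c\le nB$. On the range of $Q$, the conditional entropy power inequality [4] states that
$$e^{2h(Q\mu_c+Qz\mid J)/r}\ge e^{2h(Q\mu_c\mid J)/r}+2\pi e=2\pi e\big(1+\varsigma_ce^{-2I_c/r}\big).$$
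It follows that
$$I(J;Q\mu_c+Qz)\le\frac r2\log\frac{1+\varsigma_c}{1+\varsigma_ce^{-2I_c/r}}\le\frac{r\varsigma}2\big(1-e^{-2I_c/r}\big).$$
Averaging over $c$ and $D$ and using concavity, we obtain
$$I(J;Qx\mid D,y)\le\frac{rm}{2d}\big(1-e^{-2nB/(Kr)}\big). \tag{8}$$
For $B=\infty$, (8) follows instead from $I(\mu_c;Q\mu_c+Qz\mid D)\le r\varsigma/2$.

When $r=n$, the bounds (7) and (8) sum to $\frac{nm^2}{2Kd}\mathsf{Imp}^\star(B)$. For every $r$, their sum is at most $\frac{nm^2}{2Kd}(1+2B/m)$. Substituting into (6) proves both claims. ∎

### B.4. Two estimates for top-$k$ sets

Put $t=\sqrt{2\log(K/k)}$, so that $t\to\infty$, $t^2=o(m)$ and $kt^2\sim2B_k$. In the limit $d\to\infty$, the set $T$ consists of $y$ and the indices of the $k-1$ largest other coordinates of $g$. We claim that
$$\mathbb E\langle P\mathbf 1_T,g\rangle=\mathbb E\sum_{c\in T\setminus\{y\}}g_c=(1+o(1))(k-1)t. \tag{9}$$

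This is trivial for $k=1$, so let $k\ge2$. The expectation is at most $(k-1)t+K\,\mathbb E(g_1-t)_+\le(k-1)t+k$. For the lower bound, fix $\epsilon\in(0,1)$. The number of $c\neq y$ with $g_c>(1-\epsilon)t$ is binomial with mean $\gg k$, so it exceeds $k$ with probability tending to one. On the remaining event, the average of the selected coordinates is at least the average of all $K-1$, whose expected absolute value is at most one. This proves (9).

Now take $a=P\mathbf 1_T$. Then $\|a\|^2=k(1-k/K)$, and (9) gives $\mathbb E\langle a,s\rangle\sim\sqrt m+kt$. The constants in (4) therefore satisfy
$$\nu\sim k/K,\qquad \beta^2/\nu\sim m\,\mathsf{Imp}_k/K. \tag{10}$$

### B.5. Proof of Theorem 7

The proof has three main steps.

- We approximate the dual variables of (1) and deduce the mean of the test scores.
- We control individual rows by leaving out one example.
- We convert the row bounds into bounds for every class, which determine the largest wrong score.

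Fix $\kappa>0$ and let $\alpha=\kappa\alpha_0/\mathsf{Imp}_k$, so that $\alpha\log K\to0$. All estimates below hold with probability tending to one in the iterated limit. Constants $C$ may depend on $\kappa$.

Let $W$ solve (1), and let $A$ have rows $a_i=P\mathbf 1_{T_i}$. Set $v=\alpha\beta$ and $\sigma^2=\alpha\nu$. By (10),
$$mv^2\sim2\kappa\sigma^2\log K,\qquad K\sigma^2\sim\alpha k. \tag{11}$$
Let $\mathcal I_c=\{i:c\in T_i\}$ and $\bar\mu=M\mathbf 1/K$. As $d\to\infty$,
$$A^\top A/n\to\nu P,\qquad |\mathcal I_c|/n\to k/K,\qquad \|\bar\mu\|^2\to m/K\le1.$$

Write the polar decomposition $MP=U(PM^\top MP)^{1/2}$, with $U^\top U=P$. In this proof, put
$$S=XU,\qquad G=XX^\top,\qquad G_0=G-SS^\top.$$
The rows of $S$ converge in law and moments to $Ps$, so $\|S\|_2^2\le3n$. The matrix with rows $\mu_{y_i}$ has squared operator norm at most $2n$. The Gaussian singular value bounds [18] then give
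$$\|G/d-I\|_2\le\delta,\qquad\|G_0/d-I\|_2\le\delta,\qquad\delta:=C\sqrt\alpha.$$

The matrix $G_0$ is the Gram matrix of the vectors $(I-UU^\top)(\bar\mu+z_i)$. The set $T_i$ depends only on $y_i$ and on differences of Bayes logits. Hence, given $M$, the matrix $G_0$ is independent of $S$ and of all the sets $T_i$ jointly.

**Dual variables.** The optimality conditions for (1) say that $W=X^\top\Lambda$, with rows $\Lambda_i$ satisfying
$$\langle\Lambda_i,\,a'-W^\top x_i\rangle\ge0\quad\text{for all }a'\in\mathcal C(T_i). \tag{12}$$
Let $\Pi_i$ be the Euclidean projection onto $\mathcal C(T_i)$. Put $L=XW$ and $N=L-d\Lambda=(G-dI)\Lambda$. Then (12) says that $L_i=\Pi_i(N_i)$. Also $\Pi_i(0)=a_i$, because $a_i\in\mathcal C(T_i)$ and $\langle a_i,a'\rangle\ge\|a_i\|^2$ on $\mathcal C(T_i)$. Both $\Pi_i$ and $\Pi_i-\mathrm{id}$ are nonexpansive, so
$$\|L_i-a_i\|\le\|N_i\|,\qquad\|d\Lambda_i-a_i\|\le\|N_i\|. \tag{13}$$
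Since $\|N\|_F\le\delta\|d\Lambda\|_F$, we get
$$\|d\Lambda-A\|_F\le2\delta\|A\|_F,\qquad\|W\|_F^2\le C\alpha k. \tag{14}$$
The first bound also holds for the dual solution $\Lambda^0$ of the problem with Gram matrix $G_0$ and the same sets.

**Mean of the test scores.** Condition on $M$, $G_0$ and the sets, which fixes $\Lambda^0$. The rows of $S$ remain independent, with second moments bounded uniformly in $d$. Let $\bar S$ be the conditional mean of $S$. Since $\|\Lambda^0\|_F^2=O(1/d)$ for fixed $K$, we have $(S-\bar S)^\top\Lambda^0\to0$ as $d\to\infty$.

By symmetry, $\mathbb E[Ps\mid T]=(\beta/\nu)P\mathbf 1_T$. There are finitely many sets, so $\|\bar S-(\beta/\nu)A\|_F/\sqrt n\to0$ as $d\to\infty$. By (14),
$$\|A^\top\Lambda^0-A^\top A/d\|_F\le2\delta\|A\|_2\|A\|_F/d\le C\delta\alpha\nu\sqrt K.$$
Together, these facts give $\|S^\top\Lambda^0-vP\|_F\le C\delta v\sqrt K$.

To return to $\Lambda$, put $\Delta=\Lambda-\Lambda^0$. Apply (12) to each of the two problems, with the logits of the other as $a'$, and add. This gives $\langle\Delta,G\Delta+SS^\top\Lambda^0\rangle\le0$, whence
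$$(1-\delta)d\|\Delta\|_F^2\le\|S^\top\Delta\|_F\|S^\top\Lambda^0\|_F.$$
Using $\|S\|_2^2\le3n$, we obtain $\|S^\top\Delta\|_F\le4\alpha\|S^\top\Lambda^0\|_F$. Finally, $U^\top W=S^\top\Lambda$ and $PM^\top MP\to mP$, so
$$\|W^\top MP-v\sqrt m\,P\|_F=o\big(v\sqrt{mK}\big). \tag{15}$$
Since $\mu_c=\bar\mu+MPe_c$, equations (11), (14) and (15) also imply
$$\max_c\|W^\top\mu_c\|^2\le C\alpha k\log K. \tag{16}$$

**Leaving out one example.** Let $W^{(i)}=X^\top\Lambda^{(i)}$ solve (1) without example $i$, so that $\Lambda^{(i)}_i=0$. This matrix is independent of $z_i$, and $\|W^{(i)}\|_F\le\|W\|_F$. Put $E=W-W^{(i)}$.

For $j\ne i$, (12) gives $\langle\Lambda_j-\Lambda^{(i)}_j,E^\top x_j\rangle\le0$. Summing over $j$, and using $G\succeq(1-\delta)dI$ for the lower bound, we find
$$(1-\delta)d\|\Lambda_i\|^2\le\|E\|_F^2\le\langle\Lambda_i,E^\top x_i\rangle.$$
Consequently,
$$\|E-x_i\Lambda_i^\top\|_F^2\le\|x_i\|^2\|\Lambda_i\|^2-\|E\|_F^2\le2\delta d\|\Lambda_i\|^2.$$

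Now write
$$N_i=W^\top\mu_{y_i}+W^{(i)\top}z_i+(E^\top x_i-d\Lambda_i)-E^\top\mu_{y_i}.$$
For large $d$, the last two terms have total norm at most $C\sqrt\delta\,d\|\Lambda_i\|$. By (13), this is at most $C\sqrt\delta(\sqrt k+\|N_i\|)$. Put $\zeta_i=\|W^{(i)\top}z_i\|/\|W^{(i)}\|_F$. Then (14) and (16) yield
$$\|N_i\|^2\le Ck\,(\delta+\alpha\log K+\alpha\zeta_i^2).$$

Given $W^{(i)}$, the variable $\zeta_i^2$ is a convex combination of $\chi^2_1$ variables, so $\mathbb Ee^{\zeta_i^2/4}\le\sqrt2$. By Markov's inequality, $\sum_ie^{\zeta_i^2/4}\le nK$ with probability at least $1-\sqrt2/K$. Since $|\mathcal I_c|\ge n/(2K)$, Jensen's inequality bounds the average of $\zeta_i^2$ over every $\mathcal I_c$ by $4\log(2K^2)$. As $\alpha\log K\to0$,
$$\max_c\ \frac1k\sum_{i\in\mathcal I_c}\|N_i\|^2=o(n\nu). \tag{17}$$

**Control of every class.** The projection $L_i=\Pi_i(N_i)$ equals some value $t_i$ on $T_i$, and it equals $\min\{N_{ic},t_i-1\}$ at $c\notin T_i$. The set $\mathcal C(T_i)$ is invariant under adding multiples of $\mathbf 1$, so (12) gives $\Lambda\mathbf 1=0$. Each $L_i$ therefore sums to zero, which forces $t_i-1\ge-k/K$. It follows that
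$$|L_{ic}-A_{ic}|\le|N_{ic}|+2k/K\qquad(c\notin T_i).$$
On $T_i$, the $k$ entries of $L_i-a_i$ are equal, so (13) gives $|L_{ic}-A_{ic}|\le\|N_i\|/\sqrt k$. Moreover, the $c$-th columns satisfy $N_{\cdot c}=(I-dG^{-1})L_{\cdot c}$. Using (17), we obtain, uniformly in $c$,
$$\|L_{\cdot c}-A_{\cdot c}\|\le o(\sqrt{n\nu})+2\delta\|L_{\cdot c}\|+2\sqrt n\,k/K.$$
Since $k=o(K)$ and $\|A_{\cdot c}\|^2\sim n\nu$, the left side is $o(\sqrt{n\nu})$. From $W^\top W=L^\top G^{-1}L$, we conclude that
$$\max_{c,c'}\big|w_c^\top w_{c'}-\sigma^2\mathbf 1\{c=c'\}\big|=o(\sigma^2). \tag{18}$$

**The risk.** A test point has scores $W^\top\mu_y+W^\top z$. By (18), $|w_c^\top\bar\mu|\le2\sigma$ for all $c$. By (11), (15) and Markov's inequality, all but $o(K)$ classes $y$ satisfy
$$\big\|W^\top\mu_y-\sigma\sqrt{2\kappa\log K}\,e_y\big\|_\infty=o\big(\sigma\sqrt{\log K}\big).$$
By (18), the increments of the Gaussian vector $W^\top z$ have variance $(2+o(1))\sigma^2$, uniformly over pairs. The Sudakov–Fernique inequality, applied in both directions, and Gaussian concentration [18] give
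$$\max_{c\ne y}w_c^\top z=(1+o(1))\,\sigma\sqrt{2\log K}$$
in probability. Also $w_y^\top z=o(\sigma\sqrt{\log K})$ in probability. The probability that the true class wins thus tends to one if $\kappa>1$ and to zero if $\kappa<1$. ∎

### B.6. Proof of Theorem 8

Both teachers are symmetric. By Lemma 5, it suffices to prove that $\mathbb E\langle a,s\rangle>0$ and $\mathsf{Imp}\sim\mathsf{Imp}^\star(B)$.

**Effect of the hard label.** We have
$$\log q=\log(\lambda p)+e_y\log\Big(1+\frac{1-\lambda}{\lambda p_y}\Big).$$
Under (3), $|\log(Kp_y)|\le2\gamma\|b\|_\infty/\sqrt m$. The map $\xi\mapsto\log(1+Ce^\xi)$ is 1-Lipschitz, so
$$\tilde a:=\frac{\sqrt m}\gamma\,a=P\big(b+(\sqrt m+\varepsilon)e_y\big),\qquad|\varepsilon|\le2\|b\|_\infty.$$
Suppose that, for some $F\ge0$,
$$\|b\|^2=F,\qquad\mathbb E\|b\|_\infty^2=o(m),\qquad\mathbb E\langle Pb,g\rangle\ge F-o(m+F). \tag{19}$$
Expanding, and bounding the cross terms by Cauchy–Schwarz, gives
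$$\mathbb E\langle\tilde a,s\rangle\ge(1-o(1))(m+F),\qquad\mathbb E\|\tilde a\|^2\le(1+o(1))(m+F).$$
By (2), $\mathsf{Imp}\ge(1-o(1))(1+F/m)$.

**Smoothed teacher.** Here $b=t\mathbf 1_T$, and (19) holds with $F=kt^2$ by (9). Since $F\sim2B_k$ and $B_k=o(K)$, we have $1+F/m\sim1+2B_k/m\sim\mathsf{Imp}^\star(B_k)$.

**Label-blind teacher.** If $B'=0$, then $b=0$ and (19) is trivial. Otherwise put $r=\sqrt{F/K}$. For $K\ge3$, a coordinate of a uniform unit vector has density at least $\frac12(1-\xi^2)^{(K-3)/2}$ on $[-1,1]$. It therefore exceeds $r$ with probability at least
$$\frac12\int_r^1\xi(1-\xi^2)^{(K-3)/2}\,d\xi\ge\frac{(1-r^2)^{K/2}}{2K}=\frac{e^{-B'}}{2K}.$$
The list has at least $K^2e^{B'}/2$ members. Except with probability $e^{-K/4}$, one of them has cosine at least $r$ with $g$. Hence
$$\mathbb E\langle b,g\rangle\ge\sqrt F\,(r-2e^{-K/4})\,\mathbb E\|g\|=F-o(m+F).$$
By rotation invariance, $\mathbb E\langle Pb,g\rangle=(1-1/K)\,\mathbb E\langle b,g\rangle$, and $b$ is uniform on the sphere of radius $\sqrt F\le\sqrt K$. Thus $\mathbb E\|b\|_\infty^2=O(\log K)=o(m)$, and (19) holds. Finally, $F$ is within $4\log K=o(m)$ of $K(1-e^{-2B/K})$, so $1+F/m\sim\mathsf{Imp}^\star(B)$.

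**Matching upper bound.** Suppose that $\mathsf{Imp}\ge(1+2\epsilon)\,\mathsf{Imp}^\star(B)$ along a subsequence, for some $\epsilon>0$. Take $\alpha=\alpha_0/((1+\epsilon)\mathsf{Imp}^\star(B))$. By (5), the risk tends to zero. Theorem 6, however, bounds the expected accuracy by $1/(1+\epsilon)+o(1)$. This contradiction shows that $\mathsf{Imp}\sim\mathsf{Imp}^\star(B)$. ∎
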